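\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Ber}{Ber}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\op}{\mathrm{op}}

\title{Monitoring continually updated risk prediction algorithms:\\
how much miscalibration can go undetected?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A risk prediction algorithm that is retrained during deployment can absorb the evidence of its own errors before a monitoring procedure reacts.
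We determine how much cumulative miscalibration can go undetected when a random fraction $\rho$ of the outcomes is withheld from retraining.
The updating rule and the selection of untreated patients are otherwise arbitrary.
For every bounded kernel model of the true risk, the minimax amount is of order $\ell+r_*$, where $\ell=\log(1/\alpha)$ for false alarm probability $\alpha$, $r_*$ solves
\[
\gamma(r)=r+\rho r^2/\ell,
\]
and $\gamma$ is the maximal information gain of the kernel.
The upper and lower bounds match up to constants in finite samples, for all $\rho\in[0,1]$.
When nothing is withheld, no monitor can enforce a smaller order of error than online ridge regression already guarantees without monitoring.
A vanishing withheld fraction breaks this barrier: with $d$ features and $n$ patients, $d\log n$ becomes $\sqrt{\ell d\log n/\rho}$.
The optimal procedure reverses the usual role of held-out data, as it is trained on the withheld outcomes and tested on all of them.
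Procedures that read only the withheld outcomes are provably worse.
We also allow unknown changepoints and clinicians who react to the withheld outcomes.
\end{abstract}

\section{Introduction}

A hospital that deploys a machine learning (ML)-based risk model has two defenses against dataset shift.
It can retrain the model as outcomes arrive, and it can monitor the model and raise an alarm when the predictions become unreliable.
The first defense interferes with the second, since retraining removes the patterns in the residuals that monitoring looks for.
The absence of an alarm may then say little about the errors to which patients have been exposed.

Consider the calculator for postoperative nausea and vomiting studied by \citet{feng22}.
Its predictions influence who receives prophylaxis, so the outcome it predicts is seen only in a selected and changing group of patients.
Those authors showed that conditional performance can be monitored despite such confounding medical interventions (CMI), even if the model is continually updated.
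They gave 40\% of the data stream to retraining and monitored the other 60\%.
In simulations they found that retraining delays or prevents alarms, which they described as a competition between updating and monitoring.
They also argued that a monitor strengthens the guarantees of an online learner.
It was left open who wins this competition, what guarantee a monitor adds, and how the data should be divided.

We answer these questions in the minimax sense.
The quantity we study is the total squared error of the predicted risks before the alarm.
We call an outcome \emph{sealed} if it is given to the monitor and withheld from retraining.
Theorem~\ref{thm:main} finds the smallest total error that a valid monitor can enforce against all updating rules, for every kernel, horizon and sealed fraction $\rho$.
It has three consequences.

First, at $\rho=0$ monitoring is as hard as learning.
The obstruction is an ordinary Bayesian learner that pools outcomes from several hospitals.
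Second, for any fixed $\rho>0$, a learning algorithm can be monitored as well, up to a factor of order $\rho^{-1/2}$, as an algorithm that receives no local outcomes.
For risk functions of smoothness $s$, the undetected error falls from the estimation rate $n^{1/(2s+1)}$ to the testing rate $n^{1/(4s+1)}$.
Third, it is wasteful to divide the stream into disjoint parts for retraining and monitoring.
A monitor that reads only a sealed fraction $\rho$ can do no better, up to constants, than our procedure does with a sealed fraction $\rho^2$.

The procedure is a cumulative score with closed-form dynamic control limits.
It controls false alarms in finite samples without positivity, stationarity or a correctly specified risk model, and whether or not the seal is respected.
Its chart statistic also estimates the cumulative error itself.
Proofs are given in the Appendix.

\section{The monitoring problem}

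\subsection{Data and hypotheses}

Let $t=1,\dots,n$ index the patients who receive standard of care (SOC).
Patient $t$ has features $Z_t\in\mathcal Z$, predicted risk $f_t\in[0,1]$ and outcome $Y_t\in\{0,1\}$.
Here $\mathcal Z$ is any subset of the unit ball of a separable Hilbert space that contains a nonzero vector, so bounded kernels are included.
The indicator $S_t$ equals one if $Y_t$ is sealed.

Let $\F_t$ be the history through outcome $t$.
It may contain treated patients and data from other hospitals.
Let $\F_t^-$, with $\F_{t-1}\subseteq\F_t^-\subseteq\F_t$, be the history just after patient $t$ has been scored and assigned to SOC.
Thus $Z_t$ and $f_t$ are $\F_t^-$-measurable.
Define the true risk
\[
p_t=\Pr(Y_t=1\mid\F_t^-).
\]
Given $\F_t^-$, we draw $S_t\sim\Ber(\rho)$ independently of $Y_t$.
We call any such process a \emph{scenario}.
Under consistency and sequential conditional exchangeability, $p_t$ is the counterfactual risk under SOC \citep{feng22}.
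CMI enter through the law of $Z_t$, which may depend on the history in an unknown way.

The null hypothesis is that the predictions are calibrated given the features and the history:
\begin{equation}\label{eq:null}
p_t=f_t\qquad\text{for all }t.
\end{equation}
Under the alternative, the true risk is linear in the features:
\begin{equation}\label{eq:alt}
p_t=\tfrac12+\delta^\top Z_t\qquad\text{for all $t$, for some fixed $\delta$ with }\|\delta\|\le1.
\end{equation}
This corresponds to the risk-scale shift model of \citet{feng22}.
In our upper bounds, $\tfrac12$ may be replaced by any known baseline risk that is a function of $Z_t$.
No model is imposed on $f_t$.

\subsection{Operating characteristics}

A monitor is a possibly randomized stopping time $T\in\{1,\dots,n,\infty\}$ of the sequence $(Z_t,f_t,S_t,Y_t)$.
It reveals nothing before its alarm, so we let the scenario run to time $n$ regardless of $T$.
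It has \emph{level} $\alpha$ if $\Pr(T\le n)\le\alpha$ in every scenario that satisfies \eqref{eq:null}.

Detection delay is not a suitable criterion when the error of the model changes over time.
We use the cumulative excess Brier score and its value before the alarm,
\[
H_t=\sum_{s\le t}(p_s-f_s)^2,\qquad H(T)=H_{(T-1)\wedge n}.
\]
We call $H(T)$ the \emph{undetected miscalibration}.
If the error has constant size $\epsilon$, it is $\epsilon^2$ times the number of patients seen before the alarm.
We seek bounds on $H(T)$ that fail with probability at most $\beta$.
Throughout, $0<\alpha\le0.1$, $0<\beta\le1/2$ and $\ell=\log(1/\alpha)$.

The complexity of the risk model is measured by the maximal information gain \citep{srinivas10}, which we normalize as
\[
\gamma(r)=\sup_{z_1,\dots,z_n\in\mathcal Z}\log\det\Big(I+\frac1r\sum_{t=1}^n z_tz_t^\top\Big),\qquad r>0.
\]
This function is positive, nonincreasing, convex and at most $n/r$.
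Hence there is a unique solution $r_*=r_*(\rho)\le\sqrt n$ of
\begin{equation}\label{eq:fixed}
\gamma(r)=r+\frac{\rho r^2}{\ell}.
\end{equation}

\section{Sealing assumptions}

Removing an outcome from the training set does not hide it from the clinician, whose later decisions may pass it on.
We therefore measure how well the seal holds.
Let $\G$ be the $\sigma$-field generated by the \emph{open record}
\[
\big(Z_t,\,f_t,\,p_t,\,S_t,\,(1-S_t)Y_t\big)_{t\le n},
\]
and define the \emph{leakage}
\[
\Lambda=\E\,\KL\Big(\mathrm{Law}\big((Y_t)_{t:S_t=1}\mid\G\big)\,\Big\|\,\bigotimes_{t:S_t=1}\Ber(p_t)\Big).
\]
We have $\Lambda=0$ whenever $(Z_t,f_t,p_t)$ is generated without reference to earlier sealed outcomes.
The learner and the clinicians may still use all unsealed outcomes and any outside data.
They may know which patients were sealed, which monitor is running, and even the value of $\delta$.

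Clinicians who react to sealed outcomes need not leak much.
Suppose that their trust takes $k$ levels and changes at most $J$ times, in arbitrary response to past outcomes.
If this is the only route by which sealed outcomes act, then $\Lambda\le(J+1)\log(nk)$ (Example~\ref{ex:trust} of the Appendix).

Some restriction on leakage is necessary.
If clinicians treat the next arrival exactly when the last SOC patient had an event, the treatment record discloses the sealed outcomes.
The learner is then in the same position as when $\rho=0$.

\section{The sealed score chart}

The monitor fits its own estimate $\hat p_t$ of the risk by online ridge regression.
It then accumulates the residuals $Y_t-f_t$ in the direction $b_t=\hat p_t-f_t$.
As in \citet{feng22}, each increment uses only parameters estimated from earlier patients.
The two versions of the chart differ in the response used for the regression:
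\begin{equation}\label{eq:pseudo}
\tilde Y_t=f_t+\frac{S_t}{\rho}(Y_t-f_t)\quad\text{(sealed version)},
\qquad
\tilde Y_t=Y_t\quad\text{(open version)}.
\end{equation}
The first is an augmented inverse probability weighted outcome \citep{robins94}.
Its weight is the known sealing probability, and no treatment propensity appears.
Algorithm~\ref{algo} gives the procedure.
With $d$ features it costs $O(d^2)$ operations per patient.

\begin{algorithm}[h]
\caption{Score chart with ridge parameter $r\ge1$}\label{algo}
\begin{algorithmic}
\State Set $V_0=rI$, $C_0=0$ and $v_0=r^2/\ell$.
\For{$t=1,\dots,n$}
\State Observe $(Z_t,f_t)$. Set $\hat p_t=\frac12+Z_t^\top V_{t-1}^{-1}\sum_{s<t}Z_s(\tilde Y_s-\frac12)$ and $b_t=\hat p_t-f_t$.
\State Observe $(S_t,Y_t)$. Set $C_t=C_{t-1}+b_t(Y_t-f_t)$ and $v_t=v_{t-1}+b_t^2/4$.
\State Raise an alarm if $|C_t|\ge h_t:=\sqrt{v_t\{2\ell+\log(v_t/v_0)\}}$.
\State Compute $\tilde Y_t$ from \eqref{eq:pseudo} and set $V_t=V_{t-1}+Z_tZ_t^\top$.
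\EndFor
\end{algorithmic}
\end{algorithm}

The sealed version deliberately uses a noisier estimate of the risk.
To see why, note that the drift of the chart is
\[
\sum_t b_t(p_t-f_t)=H_n+\sum_t(\hat p_t-p_t)(p_t-f_t).
\]
If the learner and the monitor are trained on the same outcomes, they can make the same mistakes, and the second sum can cancel the first.
The monitor must then be more accurate than the learner.
If the noise in $\hat p_t$ comes from sealed outcomes, the learner cannot align its errors with that noise.
The drift stays close to $H_n$ even when $\hat p_t$ is far less accurate than $f_t$.
The extra noise adds only about $\sqrt{\gamma(r)/\rho}$ to the standard deviation of the chart.

Our guarantees allow \eqref{eq:alt} to be misspecified.
They require only a constant $R$ such that, almost surely,
\begin{equation}\label{eq:R}
\min_\delta\Big\{\sum_{t\le n}\big(p_t-\tfrac12-\delta^\top Z_t\big)^2+r\|\delta\|^2\Big\}\le R.
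\end{equation}
Under \eqref{eq:alt} one can take $R=r$.

\begin{theorem}\label{thm:upper}
Both versions of Algorithm~\ref{algo} have level $\alpha$.
Let $r\ge\max(\ell,r_*)$, and use the sealed version if $\rho r\ge100\ell/\beta$ and the open version otherwise.
There is a constant $K_\beta$, depending only on $\beta$, such that every scenario satisfying \eqref{eq:R} has $\Pr(H(T)>H)\le\beta$ for
\begin{enumerate}
\item[(i)] $H=K_\beta(r+R)$, if $\Lambda=0$ or the open version is used;
\item[(ii)] $H=K_\beta(r+R+\Lambda/\rho)$, if the sealed version is used and $\alpha\le1/n$.
\end{enumerate}
\end{theorem}

In case (ii), leakage of order $\rho r$ does not change the order of the guarantee.
The next result shows that the chart also measures the miscalibration.

\begin{theorem}\label{thm:estimate}
Let $r\ge1$, $\rho>0$ and $H\ge1$, and let $\tau=\min\{t:H_t>H\}\wedge n$.
There is a universal constant $c$ such that, under \eqref{eq:R}, the sealed version satisfies
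\[
\E|C_\tau-H_\tau|\le c\left\{\sqrt{\frac{\gamma(r)}{\rho}}+\sqrt{RH}+\frac{H}{\sqrt{\rho r}}
+\sqrt{\frac{(1+\Lambda)H}{\rho}\Big(1+\frac{\log n}{\rho r}\Big)}\right\}.
\]
\end{theorem}

When $\rho r\gg\log n$, the right side is a small fraction of $H$ once $H\gg\sqrt{\gamma(r)/\rho}+R+(1+\Lambda)/\rho$.

\section{Minimax limits}

\subsection{Known changepoint}

Let $H^*(\rho)$ be the infimum of the numbers $H$ for which some level-$\alpha$ monitor has $\Pr(H(T)>H)\le\beta$ in every scenario that satisfies \eqref{eq:alt} and $\Lambda=0$.
The following is our main result.

\begin{theorem}\label{thm:main}
For every feature set $\mathcal Z$, every $n\ge\ell$ and every $\rho\in[0,1]$,
\[
c\,\max\{\ell,r_*(\rho)\}\ \le\ H^*(\rho)\ \le\ 2K_\beta\max\{\ell,r_*(\rho)\},
\]
where $c>0$ is universal.
For monitors that observe only $(Z_t,f_t,S_t,S_tY_t)$, the lower bound holds with $r_*(\rho^2)$ in place of $r_*(\rho)$.
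\end{theorem}

The lower bound uses a fixed sequence of features.
Thus adaptive selection of the SOC patients does not change the order of $H^*$, as long as the seal holds.

The number $r_*(0)$ is also the order of the minimax error of online learning in model \eqref{eq:alt}, once it exceeds a universal constant (Appendix~\ref{app:lower}).
Without sealing, a monitor can therefore enforce only the order of accuracy that ridge regression attains by itself.
By \eqref{eq:fixed}, sealing starts to help when $\rho$ exceeds $\ell/r_*(0)$, and $r_*(\rho)\le\rho^{-1/2}r_*(1)$.

\subsection{Unknown changepoint}

Now let monitoring last for $N$ patients, with false alarm probability $\alpha$ over the whole period.
The predictions are calibrated before an unknown time $\kappa\le N-n+1$.
On the window $\kappa,\dots,\kappa+n-1$, model \eqref{eq:alt} holds and the leakage of the window is zero.
Define $H_N^*(\rho)$ as before, uniformly over $\kappa$, counting the error within this window before the alarm.

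\begin{corollary}\label{cor:change}
If $N\ge n^2$ and $\log(N/\alpha)\le n$, then $H_N^*(\rho)$ is of order $\max(\ell,r_*)$ with $\ell$ replaced by $\log(N/\alpha)$, including in \eqref{eq:fixed}.
The constants depend only on $\beta$.
The upper bound is attained by starting a copy of Algorithm~\ref{algo} with level $\alpha/N$ at every time.
\end{corollary}

Since $\alpha/N\le1/n$, Theorem~\ref{thm:upper}(ii) always applies to the sealed version of this procedure.

\subsection{Examples}

Table~\ref{tab} evaluates Theorem~\ref{thm:main} in three models.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Features & Order of $\gamma(r)$ & No sealing & Sealed rate\\
\midrule
Unit ball of $\mathbb R^d$, $d\le n^{1/4}$ & $d\log n$ & $d\log n$ & $(\ell d\log n/\rho)^{1/2}$\\
Sobolev, order $s>1/2$ & $(n/r)^{1/(2s)}$ & $n^{1/(2s+1)}$ & $n^{1/(4s+1)}(\ell/\rho)^{2s/(4s+1)}$\\
Infinite-dimensional unit ball & $n/r$ & $n^{1/2}$ & $(n\ell/\rho)^{1/3}$\\
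\bottomrule
\end{tabular}
\caption{$H^*(\rho)$ is of the order of $\ell$ plus the smaller of the last two columns. The orders of $\gamma(r)$ are for $1\le r\le\sqrt n$. Constants in the second row depend on $s$.}\label{tab}
\end{table}

For the two balls, the upper bounds on $\gamma$ follow from concavity of the logarithm, and the lower bounds from cycling through orthonormal vectors.
The Sobolev features are proportional to $(j^{-s}\cos jx,\,j^{-s}\sin jx)_{j\ge1}$ for $x\in[0,2\pi)$.
There the upper bound follows from Hadamard's inequality and the lower bound from equally spaced points.

In the first row, suppose that $\rho^2\ge\ell/(d\log n)$.
A monitor that reads only sealed outcomes then permits error of order at least $\sqrt{\ell d\log n}/\rho$.
This exceeds the guarantee of Algorithm~\ref{algo} by a factor of order $\rho^{-1/2}$.

\section{Related work}

The closest work is \citet{feng22}, which supplies the CMI setting, the nonanticipating score chart and the question studied here.
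There, sample splitting justifies a conditional independence assumption.
We make conditioning on the history part of the null hypothesis, and find that splitting governs power.
\citet{feng23} compare monitoring criteria and data sources under feedback.
\citet{minato26} document the race between an adaptive classifier and a drift detector, and bound the probability that a CUSUM detects a transient rise in error.
Our lower bound applies to every valid monitor, and our upper bound to every updating rule.

The case $\rho=0$ is a quantitative counterpart of the theory of testing forecasters.
A Bayesian is calibrated under its own prior \citep{dawid82}, and a forecaster who sees all outcomes can pass very general tests without knowing the truth \citep{foster98,sandroni03,vovk05}.
Known remedies ask the forecaster for a complete theory in advance \citep{olszewski09} or exploit limits on its computation \citep{fortnow09}.
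We are not aware of earlier work that determines the value of withholding a fraction of the outcomes.

Martingale tests of calibration are developed by \citet{arnold23} and, with bets learned from features, by \citet{antonov26}.
Our control limit is the normal mixture boundary of \citet{robbins70}; see also \citet{howard21}.
For fixed predictions, it is classical that testing is easier than estimation \citep{ingster03}.
Theorem~\ref{thm:main} shows that updating closes this gap and that sealing reopens it.
Measuring leakage by information follows \citet{russo16}.

\section{Discussion}

What a monitor can guarantee about a continually updated model depends on the outcomes that it has and the learner lacks.
Equation \eqref{eq:fixed} quantifies this dependence.
It suggests sealing a small random fraction of the outcomes, using them to choose the direction of the test, and testing on every SOC patient.

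The results have limits.
The constants are not optimized, and we have not evaluated the chart on clinical data.
The error is counted over SOC patients, so conclusions about treated patients need positivity or extrapolation.
The lower bound lets the learner use outside data, and it requires false alarm control even when the seal fails.
The minimax value may be smaller if outside data are excluded or the seal is trusted under the null.
Finally, we have not shown that the term $\Lambda/\rho$ in Theorem~\ref{thm:upper} is optimal.

\begin{thebibliography}{99}\small
\bibitem[Antonov et al.(2026)]{antonov26} I.~Antonov, S.~Mukherjee, R.~Pibernik and Y.~J. Choe. Bet on features: anytime-valid and feature-aware auditing of conditional quantile forecasters. arXiv:2607.11653, 2026.
\bibitem[Arnold et al.(2023)]{arnold23} S.~Arnold, A.~Henzi and J.~Ziegel. Sequentially valid tests for forecast calibration. \emph{Ann. Appl. Stat.}, 2023.
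\bibitem[Chen et al.(2016)]{chen16} X.~Chen, A.~Guntuboyina and Y.~Zhang. On Bayes risk lower bounds. \emph{J. Mach. Learn. Res.}, 2016.
\bibitem[Dawid(1982)]{dawid82} A.~P. Dawid. The well-calibrated Bayesian. \emph{J. Amer. Statist. Assoc.}, 1982.
\bibitem[Feng et al.(2022)]{feng22} J.~Feng, A.~Gossmann, G.~Pennello, N.~Petrick, B.~Sahiner and R.~Pirracchio. Monitoring machine learning (ML)-based risk prediction algorithms in the presence of confounding medical interventions. arXiv:2211.09781, 2022.
\bibitem[Feng et al.(2023)]{feng23} J.~Feng, A.~Subbaswamy, A.~Gossmann et al. Monitoring the performance of machine learning algorithms that induce feedback loops: what is the causal estimand? arXiv:2311.11463, 2023.
\bibitem[Fortnow and Vohra(2009)]{fortnow09} L.~Fortnow and R.~Vohra. The complexity of forecast testing. \emph{Econometrica}, 2009.
\bibitem[Foster and Vohra(1998)]{foster98} D.~Foster and R.~Vohra. Asymptotic calibration. \emph{Biometrika}, 1998.
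\bibitem[Howard et al.(2021)]{howard21} S.~Howard, A.~Ramdas, J.~McAuliffe and J.~Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. \emph{Ann. Statist.}, 2021.
\bibitem[Ingster and Suslina(2003)]{ingster03} Y.~Ingster and I.~Suslina. \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.
\bibitem[Lai(1998)]{lai98} T.~L. Lai. Information bounds and quick detection of parameter changes in stochastic systems. \emph{IEEE Trans. Inform. Theory}, 1998.
\bibitem[Minato et al.(2026)]{minato26} R.~Minato, F.~Popineau, A.~Rimmel and B.-L. Doan. The blind spot paradox: when adaptive classifiers defeat drift detectors. arXiv:2610.05853, 2026.
\bibitem[Montanari(2008)]{montanari08} A.~Montanari. Estimating random variables from random sparse observations. \emph{Eur. Trans. Telecommun.}, 2008.
\bibitem[Olszewski and Sandroni(2009)]{olszewski09} W.~Olszewski and A.~Sandroni. A nonmanipulable test. \emph{Ann. Statist.}, 2009.
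\bibitem[Robbins(1970)]{robbins70} H.~Robbins. Statistical methods related to the law of the iterated logarithm. \emph{Ann. Math. Statist.}, 1970.
\bibitem[Robins et al.(1994)]{robins94} J.~Robins, A.~Rotnitzky and L.~P. Zhao. Estimation of regression coefficients when some regressors are not always observed. \emph{J. Amer. Statist. Assoc.}, 1994.
\bibitem[Russo and Zou(2016)]{russo16} D.~Russo and J.~Zou. Controlling bias in adaptive data analysis using information theory. \emph{AISTATS}, 2016.
\bibitem[Sandroni(2003)]{sandroni03} A.~Sandroni. The reproducible properties of correct forecasts. \emph{Int. J. Game Theory}, 2003.
\bibitem[Shevtsova(2010)]{shevtsova10} I.~Shevtsova. An improvement of convergence rate estimates in the Lyapunov theorem. \emph{Doklady Math.}, 2010.
\bibitem[Srinivas et al.(2010)]{srinivas10} N.~Srinivas, A.~Krause, S.~Kakade and M.~Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. \emph{ICML}, 2010.
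\bibitem[Tropp(2011)]{tropp11} J.~Tropp. Freedman's inequality for matrix martingales. \emph{Electron. Commun. Probab.}, 2011.
\bibitem[Vovk and Shafer(2005)]{vovk05} V.~Vovk and G.~Shafer. Good randomized sequential probability forecasting is always possible. \emph{J. R. Stat. Soc. B}, 2005.
\bibitem[Zhdanov and Kalnishkan(2013)]{zhdanov13} F.~Zhdanov and Y.~Kalnishkan. An identity for kernel ridge regression. \emph{Theoret. Comput. Sci.}, 2013.
\end{thebibliography}

\appendix

\section{Example with bounded leakage}

\begin{example}\label{ex:trust}\normalfont
Let $B_t$ be a discrete state of clinician trust, chosen before patient $t$ by any rule.
Suppose that the law of $(Z_t,f_t,p_t)$, given $B_1,\dots,B_t$, the earlier open record and the earlier sealed outcomes, does not depend on the sealed outcomes.
The joint law of $B=(B_t)_{t\le n}$, the open record and the sealed outcomes then factorizes as
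\[
\prod_t\Pr(B_t\mid\text{past})\ \times\ Q_B(\text{open record})\ \times\prod_{t:S_t=1}p_t^{Y_t}(1-p_t)^{1-Y_t},
\]
where $Q_B$ is a probability law for each fixed trajectory $B$.
Replace the first factor, which is at most one, by the marginal probability of $B$.
The divergence of the true law from this new law is at most the entropy of $B$.
Under the new law, the sealed outcomes are independent $\Ber(p_t)$ variables given the open record.
By data processing and the chain rule, $\Lambda$ is at most the entropy of $B$.
With $k$ levels and at most $J$ changes, there are at most $(nk)^{J+1}$ trajectories.
A deterministic $B$ gives $\Lambda=0$.
\end{example}

\section{Proofs for the sealed score chart}

We use the following standard facts.
\begin{itemize}
\item \emph{Donsker--Varadhan.} For bounded $X$, $\E_PX\le\KL(P\|Q)+\log\E_Qe^X$.
\item \emph{Berry--Esseen} \citep{shevtsova10}. Suppose that a sum of independent centered variables, each bounded in absolute value by $b$, has variance $\sigma^2>0$. Then its distribution function is uniformly within $b/\sigma$ of that of $N(0,\sigma^2)$.
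\item \emph{Lieb's inequality}, in the form used by \citet{tropp11}. For a fixed symmetric matrix $A$ and a bounded random symmetric matrix $X$, $\E\tr\exp(A+X)\le\tr\exp(A+\log\E e^X)$.
\end{itemize}

\subsection{Online ridge regression}

Fix $r\ge1$ and write $\gamma=\gamma(r)$.
Define the $n\times n$ matrix $L$ and the weights $w_t$ by
\[
L_{ts}=Z_t^\top V_{t-1}^{-1}Z_s\,1\{s<t\},\qquad w_t=(1+Z_t^\top V_{t-1}^{-1}Z_t)^{-1}.
\]
Then $(Ly)_t$ is the ridge prediction of $y_t$ from $y_1,\dots,y_{t-1}$.
We have $1/2\le w_t\le1$ and $1-w_t\le1/r$.
By the matrix determinant lemma, $\sum_t(1-w_t)\le\sum_t\log(1/w_t)\le\gamma$.

For every $y\in\mathbb R^n$ and $m\le n$, we have the identity \citep{zhdanov13}
\begin{equation}\label{eq:ridge}
\sum_{t\le m}w_t\{y_t-(Ly)_t\}^2=\min_\delta\Big\{\sum_{t\le m}(y_t-\delta^\top Z_t)^2+r\|\delta\|^2\Big\}.
\end{equation}
Indeed, the objective at time $t-1$ equals its minimum plus $(\delta-\hat\delta)^\top V_{t-1}(\delta-\hat\delta)$, where $\hat\delta$ is the minimizer.
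Adding the $t$th square raises the minimum by $w_t(y_t-\hat\delta^\top Z_t)^2$.

\begin{lemma}\label{lem:ridge}
(a) $\|L\|_\op\le1+\sqrt2$, and $\sum_tL_{ts}^2\le2/r$ for every $s$.

(b) Let $\xi_t$ be bounded and $\F_t$-measurable with $\E[\xi_t\mid\F_t^-]=0$, and let $\tau\le n$ be an $(\F_t)$-stopping time. Then
\[
\E\sum_{t\le\tau}(L\xi)_t^2\le2\,\E\sum_{t\le\tau}(1-w_t)\,\E[\xi_t^2\mid\F_t^-].
\]
\end{lemma}

\begin{proof}
Taking $\delta=0$ bounds the left side of \eqref{eq:ridge} by $\sum_{t\le m}y_t^2$.
Hence $\|y-Ly\|^2\le2\|y\|^2$.
For the $s$th unit vector, the same bound reads $w_s+\sum_tw_tL_{ts}^2\le1$.
This proves (a).
For $y=\xi$ and $m=\tau$, expanding the square gives
\[
\sum_{t\le\tau}w_t(L\xi)_t^2\le\sum_{t\le\tau}(1-w_t)\xi_t^2+2\sum_{t\le\tau}w_t(L\xi)_t\,\xi_t.
\]
The last sum has mean zero, because $1\{t\le\tau\}w_t(L\xi)_t$ is $\F_t^-$-measurable.
\end{proof}

\subsection{Decomposition of the chart statistic}

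Fix $H\ge1$ and let $\tau=\min\{t:H_t>H\}\wedge n$.
This stopping time is $\G$-measurable.
For the rest of this appendix section, norms and inner products of sequences are taken over $t\le\tau$.

Put $e_t=p_t-f_t$, $\varepsilon_t=Y_t-p_t$ and $a=L(p-\frac12)-(p-\frac12)$.
We can write $\tilde Y=p+\xi+\zeta$, where
\[
\xi_t=(S_t/\rho-1)e_t,\quad\zeta_t=S_t\varepsilon_t/\rho\quad\text{(sealed)},
\qquad
\xi_t=\varepsilon_t,\quad\zeta_t=0\quad\text{(open)}.
\]
Then $b=e+a+L\xi+L\zeta$, and
\begin{equation}\label{eq:decomp}
C_\tau=\mu+W+\Delta,\qquad
\mu=H_\tau+\langle a+L\xi,e\rangle,\quad
W=\langle L\zeta,e\rangle,\quad
\Delta=\langle b,\varepsilon\rangle.
\end{equation}
The definition of $\tau$, the identity \eqref{eq:ridge} with \eqref{eq:R}, and orthogonality of martingale increments give, respectively,
\begin{equation}\label{eq:basic}
\|e\|^2=H_\tau\le2H,\qquad\|a\|^2\le2R,\qquad\E\Delta^2\le\tfrac14\E\|b\|^2.
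\end{equation}
In the sealed version, $\xi_t$ and $\zeta_t$ are conditionally centered, with conditional variances at most $e_t^2/\rho$ and $1/(4\rho)$.
Lemma~\ref{lem:ridge}(b) yields
\begin{equation}\label{eq:noise}
\E\|L\xi\|^2\le\frac{4H}{\rho r},\qquad\E\|L\zeta\|^2\le\frac{\gamma}{2\rho}.
\end{equation}
In the open version it yields $\E\|L\xi\|^2\le\gamma/2$.

None of these bounds uses the seal, which matters only for $W$.
In the sealed version, $\mu$ is $\G$-measurable and
\begin{equation}\label{eq:W}
W=\sum_sq_s\varepsilon_s,\qquad q_s=\frac{S_s}{\rho}\sum_{t\le\tau}L_{ts}e_t,
\end{equation}
with $\G$-measurable coefficients $q_s$.
The next lemma must allow for a learner that sees which patients were sealed and then chooses where to place its errors.

\begin{lemma}\label{lem:cross}
In the sealed version,
\[
(\E|W|)^2\le\frac{4H(1+\Lambda)}{\rho}\Big(14+\frac{\log n}{\rho r}\Big).
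\]
\end{lemma}

\begin{proof}
Define the $n\times n$ matrix $G$ by $G_{ss'}=Z_s^\top V_{\max(s,s')}^{-1}Z_{s'}$.
The Sherman--Morrison formula gives
$V_{t-1}^{-1}-V_t^{-1}=w_tV_{t-1}^{-1}Z_tZ_t^\top V_{t-1}^{-1}$.
Summing over $t>\max(s,s')$ shows that
\[
G=L^\top\diag(w)L+\big(Z_s^\top V_n^{-1}Z_{s'}\big)_{s,s'}.
\]
The last matrix lies between $0$ and $I$.
Therefore $L^\top L\preceq2G$ and $\|G\|_\op\le(1+\sqrt2)^2+1<7$.

The columns of $L$ depend on future patients, but the leading $s\times s$ block of $G$ depends only on $Z_1,\dots,Z_s$.
Let $g_s\in\mathbb R^n$ be the $s$th row of the lower triangular Cholesky factor of $G$, taking a zero column at each zero pivot.
Then $g_s$ is $\F_s^-$-measurable, $g_s^\top g_s=G_{ss}\le1/r$, and $\sum_sg_sg_s^\top\preceq7I$.
Since $\exp(x)-1\le2x$ on $[0,1]$,
\[
\log\E\big[\exp(rS_sg_sg_s^\top)\mid\F_s^-\big]\preceq2\rho r\,g_sg_s^\top.
\]
By Lieb's inequality and monotonicity of the trace exponential,
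$\tr\exp\{r\sum_{s\le t}(S_s-2\rho)g_sg_s^\top\}$ is a supermartingale that starts at $n$.
Jensen's inequality now gives
\[
\E\Big\|\sum_{s\le n}S_sg_sg_s^\top\Big\|_\op\le14\rho+\frac{\log n}{r}.
\]
The norm on the left equals $\|\diag(S)\,G\,\diag(S)\|_\op$, which is at least $\frac12\|L\diag(S)\|_\op^2$.
By \eqref{eq:basic} and \eqref{eq:W},
\[
\E\|q\|^2\le\frac{4H}{\rho^2}\Big(14\rho+\frac{\log n}{r}\Big).
\]

Let $X=W/\|q\|$, with $X=0$ if $q=0$, and condition on $\G$.
Under the product law in the definition of $\Lambda$, Hoeffding's lemma gives $\E\exp(\eta X)\le\exp(\eta^2/8)$ for all $\eta$.
Averaging over $\eta\sim N(0,2)$ gives $\E\exp(X^2)\le\sqrt2$ under that law.
By Donsker--Varadhan, $\E X^2\le\Lambda+\log\sqrt2\le1+\Lambda$ under the true law.
Finally, $(\E|W|)^2\le\E\|q\|^2\,\E X^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:estimate}]
By \eqref{eq:decomp} and \eqref{eq:basic},
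\[
\E|C_\tau-H_\tau|\le\sqrt{2H}\,\big(\sqrt{2R}+\E\|L\xi\|\big)+\E|W|+\tfrac12(\E\|b\|^2)^{1/2}.
\]
By \eqref{eq:noise}, $\E\|b\|^2\le4\{2H+2R+4H/(\rho r)+\gamma/(2\rho)\}$.
Apply \eqref{eq:noise} and Lemma~\ref{lem:cross} to the other terms, and use $H\ge1$ and $\rho\le1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\paragraph{False alarms.}
Under \eqref{eq:null}, Hoeffding's lemma shows that $\exp(\eta C_t-\eta^2\sum_{s\le t}b_s^2/8)$ is a supermartingale for every $\eta$.
Its average over $\eta\sim N(0,1/v_0)$ is $\sqrt{v_0/v_t}\exp\{C_t^2/(2v_t)\}$.
This is at least $1/\alpha$ exactly when $|C_t|\ge h_t$.
Ville's inequality gives level $\alpha$.

\paragraph{Reduction to the cross term.}
Write $H=Kr$, so that $K\ge K_\beta$ and $R\le H/K_\beta$.
We take $K_\beta$ large enough, in terms of $\beta$ alone, for each step below.
Since $r\ge r_*$, we have $\gamma\le r+\rho r^2/\ell$.
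In the sealed version this gives $\gamma\le2\rho r^2/\ell$, and also $\rho r\ge200/\beta$ because $\ell\ge2$.
In the open version it gives $\gamma\le(1+100/\beta)r$.
In both versions, therefore,
\[
\|a\|^2\le H/16,\qquad\E\|L\xi\|^2\le\beta H/50,\qquad\E\|L\zeta\|^2\le r^2/\ell.
\]
Because $r\ge\ell$, it follows that $\E\|b\|^2\le13Kr^2/\ell$ and $\E\Delta^2\le2Kr^2$.
By Markov's inequality, the bounds
\begin{equation}\label{eq:good}
\|L\xi\|\le\sqrt H/4,\qquad\|b\|^2\le K^{5/4}r^2/\ell,\qquad|\Delta|\le K^{3/4}r
\end{equation}
all hold outside an event of probability at most $\beta/3+13K^{-1/4}+2K^{-1/2}\le\beta/2$.
When they hold,
\[
h_\tau^2\le2K^{5/4}r^2\{2+\log(2K^{5/4})\}\le K^{3/2}r^2.
\]

If $H(T)>H$, then $H_\tau>H$ and $|C_\tau|<h_\tau$.
On \eqref{eq:good} we then have $\|a+L\xi\|\le\sqrt H/2\le\|e\|/2$, and so
\begin{equation}\label{eq:bad}
\mu\ge Kr/2\qquad\text{and}\qquad|\mu+W|\le2K^{3/4}r.
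\end{equation}
In particular $|W|\ge H/4$.
It remains to show that \eqref{eq:bad} has probability at most $\beta/2$.
In the open version it is impossible, since $W=0$.

\paragraph{Sealed version without leakage.}
Condition on $\G$.
Then $\mu$ is fixed, and $W$ is a sum of independent centered terms with total variance $\sigma^2$, say.
By \eqref{eq:W} and Lemma~\ref{lem:ridge}(a), each term is bounded by
\[
|q_s|\le\rho^{-1}\sqrt{2/r}\,\sqrt{2H}=2\sqrt K/\rho\le\sqrt K\,r.
\]
If $\sigma\le K^{7/8}r$, Chebyshev's inequality gives $\Pr(|W|\ge H/4\mid\G)\le16K^{-1/4}$.
If $\sigma>K^{7/8}r$, we use that \eqref{eq:bad} confines $W$ to an interval of length $4K^{3/4}r$.
By Berry--Esseen, this has conditional probability at most
\[
\frac{4K^{3/4}r}{\sqrt{2\pi}\,\sigma}+\frac{2\sqrt K\,r}{\sigma}\le4K^{-1/8}.
\]
Both bounds are at most $\beta/2$, which proves (i).

\paragraph{Sealed version with leakage.}
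In case (ii), $\rho r\ge\ell\ge\log n$ and $\rho H\ge K_\beta(1+\Lambda)$.
Lemma~\ref{lem:cross} and Markov's inequality give $\Pr(|W|\ge H/4)\le4\sqrt{60/K_\beta}\le\beta/2$. \qed

\section{Proofs of the minimax limits}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:main}}

The upper bound is Theorem~\ref{thm:upper}(i) with $R=r=\max(\ell,r_*)$.

For the lower bound, we construct a null scenario $Q$, a mixture $P$ of scenarios that satisfy \eqref{eq:alt} and $\Lambda=0$, and a number $H\ge10^{-7}\max(\ell,r_*)$ such that
\begin{equation}\label{eq:goal}
\KL(P\|Q)\le\ell/100,\qquad P(H_n>H)\ge0.9.
\end{equation}
The divergence refers to the data seen by the monitor.
This suffices, for the following reason.
If $Q(T\le n)\le\alpha$, Donsker--Varadhan applied to $\frac\ell2\,1\{T\le n\}$ gives
\[
P(T\le n)\le0.02+2\sqrt\alpha/\ell<0.3.
\]
Hence $P(H(T)>H)\ge0.6$, and some scenario in the mixture has $\Pr(H(T)>H)>\beta$.
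We repeatedly use the bound
\begin{equation}\label{eq:kl}
\KL(\Ber(p)\|\Ber(f))\le\frac{(p-f)^2}{f(1-f)}\le6(p-f)^2\qquad\text{for }f\in[\tfrac14,\tfrac34].
\end{equation}

\paragraph{The term $\ell$.}
Fix any features and let $f_t=\frac12+\sqrt{\ell/(600n)}$.
Take $p_t=\frac12$ under $P$ and $p_t=f_t$ under $Q$.
Then \eqref{eq:goal} holds with $H=\ell/601$.
This also settles the case $r_*<500$.

From now on let $r=r_*\ge500$ and $\gamma=\gamma(r)$, so that $r\le\gamma\le n$ and $\rho r^2\le\ell\gamma$.
We establish \eqref{eq:goal} with $H=10^{-7}r$.

\paragraph{The features.}
We first find a low-dimensional design that retains a fixed fraction of the information gain.
Let $k=\lceil\gamma\rceil\le\min(2\gamma,n)$ and $m=\lfloor n/k\rfloor\ge n/(2k)$.
Choose $y_1,\dots,y_n\in\mathcal Z$ with $\log\det(I+r^{-1}\sum_iy_iy_i^\top)\ge3\gamma/4$.
Set $A_0=I$.
For $j=1,\dots,k$, let $z_j$ maximize $y^\top A_{j-1}^{-1}y$ among the $y_i$, and put $A_j=A_{j-1}+(m/r)z_jz_j^\top$.

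By monotonicity and concavity of the log determinant,
\[
\frac{3\gamma}{4}\le\log\det\Big(A_{j-1}+\frac1r\sum_iy_iy_i^\top\Big)\le\log\det A_{j-1}+\frac nr\,z_j^\top A_{j-1}^{-1}z_j.
\]
So as long as $\log\det A_{j-1}\le\gamma/4$, step $j$ increases the log determinant by at least
\[
\log\{1+m\gamma/(2n)\}\ge\log(9/8)>1/10.
\]
It follows that $\log\det A_k\ge\gamma/10$.
Let $Z_1,\dots,Z_n$ consist of $m$ copies of each $z_j$, padded with copies of $z_1$.
Their span has dimension at most $2\gamma$, and $\log\det(I+r^{-1}\sum_tZ_tZ_t^\top)\ge\gamma/10$.

\paragraph{The prior.}
Let $\pi$ be the law $N(0,I/(64\gamma))$ on this span, conditioned on $\|\delta\|\le1/4$.
The conditioning event has probability at least $1/2$ by Markov's inequality.
Under $\pi$, every $p_t=\frac12+\delta^\top Z_t$ lies in $[\frac14,\frac34]$.

Fix $x\in\mathbb R^n$.
Under the unconditioned law, a Gaussian integral gives
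\[
\E\exp\Big\{-\frac{32\gamma}{r}\sum_t(p_t-x_t)^2\Big\}\le\det\Big(I+\frac1r\sum_tZ_tZ_t^\top\Big)^{-1/2}\le e^{-\gamma/20}.
\]
Since $\gamma\ge500$, it follows that
\begin{equation}\label{eq:ball}
\pi\Big(\sum_t(p_t-x_t)^2\le H\Big)\le2\exp\Big(\frac{32\gamma H}{r}-\frac{\gamma}{20}\Big)\le e^{-\gamma/30}.
\end{equation}

\paragraph{The learner.}
Draw $\delta\sim\pi$.
Given $\delta$, let $Y_{t,i}\sim\Ber(p_t)$ for $t\le n$ and $i\ge1$, and let $U_t$ be uniform on $[0,1)$, all independently.
For real $u\ge1$ put $\nu_t(u)=\lfloor u+U_t\rfloor$.
We call $(U_t,Y_{t,1},\dots,Y_{t,\nu_t(u)})$ the \emph{batch of level $u$} at time $t$.
Let $m_t(u)$ be the posterior mean of $p_t$ given the batches of level $u$ before time $t$, and let
\[
D(u)=\sum_t\E\{p_t-m_t(u)\}^2.
\]
The batches are nested in $u$, so
\begin{equation}\label{eq:pyth}
\sum_t\E\{m_t(u+\rho)-m_t(u)\}^2=D(u)-D(u+\rho).
\end{equation}

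Set $\lambda=\lceil600\gamma/r\rceil\le601\gamma/r$.
At level $\lambda$, the posterior mean does at least as well as ridge regression on the batch averages.
The total squared bias of the latter is at most $2r\|\delta\|^2\le r/8$ by \eqref{eq:ridge}.
Its total variance is at most $\gamma/(2\lambda)$ by Lemma~\ref{lem:ridge}(b).
Hence $D(\lambda)\le r$.

We choose the level by pigeonhole, in the spirit of the pinning argument of \citet{montanari08}.
If $\rho>0$, the differences \eqref{eq:pyth} at $u=\lambda+j\rho$, for $0\le j<\lceil\lambda/\rho\rceil$, sum to at most $r$.
So some $u\in[\lambda,2\lambda)$ satisfies
\begin{equation}\label{eq:pin}
D(u)-D(u+\rho)\le\rho r/\lambda.
\end{equation}
If $\rho=0$, take $u=\lambda$.
Now define
\[
f_t=m_t(u),\qquad S_t=\nu_t(u+\rho)-\nu_t(u),\qquad Y_t=Y_{t,\nu_t(u+\rho)}.
\]
The remaining members of each batch represent patients at other hospitals.
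The local outcome $Y_t$ belongs to the learner's batch exactly when $S_t=0$.

For fixed $\delta$, the variables $S_t\sim\Ber(\rho)$ and $Y_t\sim\Ber(p_t)$ are independent of each other and of the past.
Given $\delta$ and all batches of level $u$, the sealed outcomes remain independent $\Ber(p_t)$ variables.
Each $\delta$ therefore defines a scenario that satisfies \eqref{eq:alt} and $\Lambda=0$.
Let $P$ be their mixture over $\pi$.

\paragraph{The null scenario.}
Under $P$, the batches of level $u+\rho$ can be generated in order as follows.
At time $t$, draw $U_t$, then draw $Y_t\sim\Ber(m_t(u+\rho))$, and then draw the rest of the batch from its conditional law.
Define $Q$ by changing the second step to $Y_t\sim\Ber(f_t)$.
The other two steps are unchanged, and $f_t$ is the same function of the earlier batches.

Then $Q$ is a scenario satisfying \eqref{eq:null}, with $\F_t^-=\F_{t-1}$ generated by the earlier batches.
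The data of the monitor are a function of the batches.
By the chain rule and \eqref{eq:kl}, \eqref{eq:pyth} and \eqref{eq:pin},
\begin{equation}\label{eq:PQ}
\KL(P\|Q)\le\frac{6\rho r}{\lambda}\le\frac{\rho r^2}{100\gamma}\le\frac{\ell}{100}.
\end{equation}

\paragraph{The error of the learner.}
We apply Fano's method with a small-ball probability \citep[see][]{chen16} to a stopped process.
Let $P_0$ be the law of the batches of level $u$ when the outcomes in batch $t$ are drawn independently from $\Ber(f_t)$.
It does not depend on $\delta$.
By \eqref{eq:ball}, the event $\{H_n\le H\}$ has probability at most $e^{-\gamma/30}$ under $\pi\otimes P_0$, where $H_n$ is computed with $p_t=\frac12+\delta^\top Z_t$.

Let $\tilde P_\delta$ draw the outcomes in batch $t$ from $\Ber(p_t)$ if $H_t\le H$, and from $\Ber(f_t)$ otherwise.
This is well defined, because $H_t$ is determined by $\delta$ and the earlier batches.
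The event $\{H_n\le H\}$ has the same probability under $\tilde P_\delta$ as under the true law given $\delta$.
Each batch has at most $2\lambda$ outcomes, so $\KL(\tilde P_\delta\|P_0)\le12\lambda H$ by \eqref{eq:kl}.
Applying Donsker--Varadhan to $\frac{\gamma}{30}1\{H_n\le H\}$, for the joint laws of $\delta$ and the batches, gives
\[
P(H_n\le H)\le\frac{30(12\lambda H+\log2)}{\gamma}\le360\cdot601\cdot10^{-7}+\frac{30\log2}{500}<0.1.
\]
This completes the proof of \eqref{eq:goal}.

\paragraph{Monitors that read only sealed outcomes.}
Repeat the construction with $r=r_*(\rho^2)$.
The inequality $\rho r^2\le\ell\gamma$ was used only in \eqref{eq:PQ}, and we now have $\rho^2r^2\le\ell\gamma$.
Define $Q'$ by changing the law of $Y_t$ to $\Ber(f_t)$ only when $S_t=1$.
Since $S_t$ is independent of the earlier batches, the divergence gains a factor $\rho$:
\[
\KL(P\|Q')\le\frac{\rho^2r^2}{100\gamma}\le\frac{\ell}{100}.
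\]
Whenever $S_t=0$, regard the whole batch as outside data and draw a fresh local outcome from $\Ber(f_t)$.
This turns $Q'$ into a null scenario without changing the law of $(Z_t,f_t,S_t,S_tY_t)_{t\le n}$.
The rest of the argument is the same. \qed

\paragraph{Remark on online learning.}
Let $\rho=0$ and $r=r_*(0)\ge500$.
The bound on $P(H_n\le H)$ used only that $f_t\in[\frac14,\frac34]$ is computed from the earlier batches.
Clipping to this interval cannot increase the error under $\pi$.
So every learner that uses only local data has $H_n>10^{-7}r$ with probability at least $0.9$ under the mixture.
Conversely, by \eqref{eq:ridge} and Lemma~\ref{lem:ridge}(b), ridge regression on the local outcomes, clipped to $[0,1]$, has $\E H_n\le2(2r+\gamma/2)=5r$ under \eqref{eq:alt}.

\subsection{Proof of Corollary~\ref{cor:change}}

Write $\ell_N=\log(N/\alpha)$.
The restarted procedure has level $\alpha$ by a union bound.
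Theorem~\ref{thm:upper}, applied to the copy started at $\kappa$, gives the upper bound.

For the lower bound we use a blocking argument, as in \citet{lai98}.
Let $J=\lfloor N/n\rfloor\ge\max(3,\sqrt N/2)$ and $\alpha'=\alpha/(0.9J)$.
Then $\alpha'\le0.1$ and $\ell_N/2\le\log(1/\alpha')\le\ell_N$.
Halving $\ell$ in \eqref{eq:fixed} reduces $r_*$ by at most a factor of two.
So the triple $(P,Q,H)$ of \eqref{eq:goal} for level $\alpha'$ has $H$ of the claimed order.

Concatenate $J$ independent copies of $Q$, followed by calibrated predictions up to time $N$.
This is a null scenario.
Hence some block contains the alarm with probability at most $\alpha/J$, and that block is reached without an alarm with probability at least $0.9$.
Conditionally on reaching it, the monitor acts on the block as a randomized stopping time whose alarm probability under $Q$ is at most $\alpha'$.

Now replace this block by $P$, and let $\kappa$ be its first index.
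By the argument following \eqref{eq:goal}, the undetected miscalibration in the block exceeds $H$ with probability at least $0.9\times0.6>\beta$. \qed

\end{document}
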